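# The Duality Gap of a Trust-Region Type Relaxation with Forbidden Assignments

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** 49N15, 68Q17, 90C20, 90C22, 90C27

**Key words:** Lagrangian relaxation, quadratic assignment problem, semidefinite programming, zero patterns, hardness of approximation.

**Contents**

1. Introduction
2. The Relaxation and Its Dual
3. Upper Bounds on the Gap
4. Sharpness for the Assignment Objective
5. Limits of Redundant Constraints

## Abstract

For symmetric $A$ and $B$, the quadratic assignment objective $\operatorname{tr}AXBX^T$ can be optimized exactly over the matrix trust region $XX^T\preceq I$. Strong duality holds once the redundant constraint $X^TX\preceq I$ is added. We determine what remains of this when some assignments are forbidden, that is, when prescribed entries of $X$ must vanish.

Suppose each row has at most $\Delta$ forbidden entries. For the maximization of any convex quadratic without constant term, the same Lagrangian bound is within a factor $(2+o(1))\ln\Delta$ of the optimum, whatever the order of $X$. An additive term extends the bound to indefinite objectives. The constant $2$ is sharp, already for $\operatorname{tr}AXBX^T$ with $A,B\succeq0$.

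For general convex quadratic forms and large fixed $\Delta$, it is NP-hard to achieve a smaller leading constant. Thus, unless P = NP, no efficiently generated redundant constraints can improve it. For the assignment objective with unrestricted zero patterns, approximation within any constant factor is NP-hard.

## 1 Introduction

The Lagrangian dual of a quadratically constrained quadratic program (QQP) depends on how the feasible set is described. Anstreicher, Chen, Wolkowicz and Yuan [1], following [2], showed that the two equivalent constraints

$$XX^T\preceq I,\qquad X^TX\preceq I \tag{1}$$

together give a strong dual for the homogeneous objective of the quadratic assignment problem (QAP). They also raised the general question of whether a duality gap can be removed by adding quadratic constraints.

The region (1) is convex, so it is natural to intersect it with linear constraints. The simplest ones are

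$$X_{ij}=0,\qquad (i,j)\in F. \tag{2}$$

They say that plant $i$ may not be placed at site $j$. They occur in the data of a location problem, and they are created by branching.

We ask two questions. How large a duality gap can (2) open? Could a better choice of redundant constraints, or any other tractable bound, do better?

Consider the maximization of a convex quadratic form, with at most $\Delta$ forbidden entries in each row. Both questions then have the same answer. The worst duality ratio is

$$(2+o(1))\ln\Delta \qquad(\Delta\to\infty),$$

uniformly in the order $n$ of $X$. Unless P = NP, this is also the best ratio that any polynomial-time bound can guarantee. In this sense the single redundant constraint of [1] is already optimal.

### 1.1 Background

#### 1.1.1 Quality of Lagrangian Bounds

Nesterov [17] proved the ratio $\pi/2$ for maximizing a convex quadratic form over a cube. Nemirovski, Roos and Terlaky [16] obtained logarithmic ratios for intersections of concentric ellipsoids. Nemirovski [15] studied (1) together with further homogeneous constraints, including linear equations, and So [20] improved the dependence of his ratio on $n$ to $O(\ln n)$.

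Without linear constraints, the ratio for convex forms is bounded by an absolute constant. This follows from the noncommutative Grothendieck inequality; see Naor, Regev and Vidick [14], and also [7]. Deleting $\Delta$ entries from each row multiplies the spectral norm by at most $1+\sqrt\Delta$; see [8]. These results therefore give $O(\min\{\Delta,\ln n\})$ for our problem.

Such ratios are related to the cotype of the dual norm [3]. Classical dimension-free results of this kind are those of Kislyakov and Pisier on quotients of $L^1$; see [18, Chapter 6]. Cotype 2 for the quotient of the trace class by the triangular matrices was recently proved in [10].

#### 1.1.2 Hardness

Without linear constraints, the known hardness factor for convex forms over (1) is $2$, due to Briët, Regev and Saket [4]. Their general reduction, which builds on [12], is the complexity-theoretic input to Section 5. Shu [19] recently proved that the unbalanced Procrustes problem, an orthogonal relaxation with a linear term, is NP-hard. All our lower bounds use homogeneous objectives.

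### 1.2 Outline

Section 2 states the problem and its dual. Section 3 proves the upper bound, allowing indefinite objectives and additional homogeneous equations. Section 4 shows that the QAP objective attains the bound asymptotically. For this we show how to simulate a convex quadratic form by a single Kronecker product. Section 5 proves the hardness results.

All ratios compare a bound with the optimum of the trust region problem. We make no claim about the distance from that optimum to the optimum over permutation matrices.

### 1.3 Notation

All matrices are real, $\mathcal M_n$ is the space of $n\times n$ matrices, and $\langle A,B\rangle=\operatorname{tr}A^TB$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The unit vectors are $e_i$, and $\operatorname{Diag}$ forms block diagonal matrices. The letter $g$ denotes a standard Gaussian vector.

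For a random vector $y$, let $\|y\|_{L^2}=(\mathbb E|y|^2)^{1/2}$. For a random matrix $Z$, define the norm

$$\|Z\|_{rc}:=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}^{1/2}=\max_{|\xi|=1}\max\{\|Z\xi\|_{L^2},\|Z^T\xi\|_{L^2}\}.$$

If $Z$ is deterministic, then $\|Z\|_{rc}=\|Z\|$.

## 2 The Relaxation and Its Dual

Let $\Delta,m\ge1$ be integers. A set $F$ of positions is **$\Delta$-sparse** if it is the union of a set with at most $\Delta$ positions in each row and a set with at most $\Delta$ positions in each column. For example, $F$ may consist of $\Delta$ whole rows and $\Delta$ whole columns. Let

$$\mathcal L:=\{X\in\mathcal M_n:\ X_{ij}=0\text{ for }(i,j)\in F,\quad \langle H_l,X\rangle=0\text{ for }l=1,\dots,m\}.$$

The case of *no further equations* is $m=1$, $H_1=0$.

Let $q(X)=Q(X)+\langle C,X\rangle$, where $Q$ is a quadratic form. We write the problem as a maximization:

$$\text{TRF}\qquad \mu^*:=\max\{q(X):\ X\in\mathcal L,\ XX^T\preceq I,\ X^TX\preceq I\}.$$

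Let $\mu_*$ be the corresponding minimum, so that $\mu_*\le0\le\mu^*$. Relaxing both matrix inequalities gives

$$\text{DTRF}\qquad \mu^D:=\inf_{S,T\succeq0}\ \sup_{X\in\mathcal L}\ \big[q(X)+\operatorname{tr}S(I-XX^T)+\operatorname{tr}T(I-X^TX)\big].$$

Weak duality gives $\mu^*\le\mu^D$. The following result is our point of departure.

**Theorem 1 [1]** *Let $\mathcal L=\mathcal M_n$ and $q(X)=\operatorname{tr}AXBX^T$, where $A$ and $B$ are symmetric with nonincreasing eigenvalues $\sigma_i$ and $\lambda_i$. Then $\mu^*=\mu^D=\sum_i\max\{0,\sigma_i\lambda_i\}$.* ■

We use the dual bound in the following standard form.

**Lemma 2** *The value $\mu^D$ is the maximum of $\mathbb Eq(Z)$ over random matrices $Z\in\mathcal L$ with $\|Z\|_{rc}\le1$. If $C=0$, a centered Gaussian matrix attains it.*

**Proof.** This maximization is a semidefinite program in the first two moments of $Z$, with compact feasible set. The constraints $\mathbb EZZ^T\preceq I$ and $\mathbb EZ^TZ\preceq I$ hold strictly at $Z=0$. Dualizing them therefore leaves the value unchanged, and gives DTRF. If $C=0$, only second moments matter. ■

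In particular, $\mu^D$ can be computed to any prescribed accuracy by semidefinite programming.

## 3 Upper Bounds on the Gap

We round a Gaussian solution in three steps. We first truncate its singular values. We then discard the rows and columns that the truncation changed too much, and restore the zeros in the others. Finally we restore the remaining equations.

Truncation is a familiar device; see Haagerup and Musat [13] for matrices and Charikar and Wirth [6] for indefinite objectives. The pairing estimate in the next proof is of the type used by Buchholz [5].

**Lemma 3** *Let $G$ be a centered Gaussian matrix with $\|G\|_{rc}\le1$, and let $t\ge2$. Obtain $V$ from $G$ by replacing each singular value $\sigma$ by $\min\{\sigma,t\}$. Then $\|G-V\|_{rc}\le e^{-t^2/4}$.*

**Proof.** Write

$$\hat G:=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}=\sum_ag_aY_a,\qquad Y_a=Y_a^T,\quad \sum_aY_a^2\preceq I.$$

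By Wick's formula, $\mathbb E\hat G^{2p}$ is a sum over $(2p-1)!!$ pairings. Each pairing contributes $\sum Y_{a_1}\cdots Y_{a_{2p}}$, where paired indices are equal.

This matrix is a product of contractions. Reading from the right, the first member of a pair acts as $\xi\mapsto\sum_aY_a\xi\otimes e_a$ and creates a tensor factor. The second member acts as the adjoint map on that factor.

Hence $\mathbb E\hat G^{2p}\preceq(2p-1)!!\,I$, and so $\mathbb E\cosh(t\hat G)\preceq e^{t^2/2}I$. Since $y^2\le4(et)^{-2}e^{ty}$ for $y\ge0$, we have

$$\max\{|x|-t,0\}^2\le e^{-t^2}\cosh(tx).$$

Evaluated at $\hat G$, the left side is $\operatorname{Diag}(RR^T,R^TR)$, where $R=G-V$. Taking expectations completes the proof. ■

**Lemma 4** *Let $M$ be a random or deterministic matrix supported on a $\Delta$-sparse set. If every row and column of $M$ has $L^2$ norm at most $\beta$, then $\|M\|_{rc}\le2\beta\sqrt\Delta$.*

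**Proof.** Split $M=M'+M''$ along disjoint sets $F'$ and $F''$, where $F'$ has at most $\Delta$ positions per row and $F''$ has at most $\Delta$ per column. The Cauchy–Schwarz inequality gives

$$|M'\xi|^2\le\Delta\sum_j\xi_j^2|Me_j|^2,\qquad |M''\xi|^2\le\sum_i|M^Te_i|^2\sum_{j:(i,j)\in F''}\xi_j^2 .$$

Each right side has expectation at most $\Delta\beta^2|\xi|^2$. The same argument applies to $M^T$. ■

**Lemma 5** *Let $F$ be $\Delta$-sparse, let $G\in\mathcal L$ be centered Gaussian with $\|G\|_{rc}\le1$, and let $t\ge2$. There is a random matrix $U\in\mathcal L$ such that*

$$\|U\|\le t+3,\qquad \|G-U\|_{rc}\le2(t+3)^2\sqrt{\Delta m}\;e^{-t^2/4}.$$

**Proof.** Put $\omega=e^{-t^2/4}$ and write $G=V+R$ as in Lemma 3.

*Restoring the zeros.* Call a row or column of $R$ bad if its norm exceeds $\Delta^{-1/2}$. By Markov's inequality, each one is bad with probability at most $\Delta\omega^2$. Let $D_1$ and $D_2$ be the diagonal projections onto the rows and the columns that are not bad. Let $R_F$ agree with $R$ on $F$ and vanish elsewhere. Set

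$$M:=D_1R_FD_2,\qquad W:=D_1VD_2+M.$$

Since $V+R$ vanishes on $F$, so does $W$. Lemma 4, applied to each realization, gives $\|M\|\le2$, and hence $\|W\|\le t+2$. Applied to the random matrix, it gives $\|M\|_{rc}\le2\omega\sqrt\Delta$.

Now

$$G-W=R+(I-D_1)V+D_1V(I-D_2)-M. \tag{3}$$

Fix a unit vector $\xi$. The third term satisfies

$$\|D_1V(I-D_2)\xi\|_{L^2}\le t\|(I-D_2)\xi\|_{L^2}\le t\omega\sqrt\Delta.$$

For the second term we use the scalar case of Lemma 3. It shows that, for every centered Gaussian variable $\gamma$ and every event $\mathcal B$,

$$\|\gamma1_{\mathcal B}\|_{L^2}\le\big(t\,\mathbb P(\mathcal B)^{1/2}+\omega\big)\|\gamma\|_{L^2}.$$

No independence is needed here. Apply this to each coordinate of $G\xi$, with $\mathcal B$ the event that the corresponding row is bad. We obtain

$$\|(I-D_1)V\xi\|_{L^2}\le\|(I-D_1)G\xi\|_{L^2}+\|R\xi\|_{L^2}\le t\omega\sqrt\Delta+2\omega.$$

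We add the four bounds in (3). The construction is symmetric under transposition, so

$$\|G-W\|_{rc}\le\eta_0:=(2t+5)\omega\sqrt\Delta. \tag{4}$$

*Restoring the equations.* Let $\mathcal L_0$ be the space of matrices vanishing on $F$, with the spectral norm. Let

$$\rho:=\operatorname{dist}(W,\mathcal L)=\operatorname{dist}(G-W,\mathcal L).$$

The normed space $\mathcal L_0/\mathcal L$ has dimension at most $m$. By John's theorem, there are functionals $\phi_s$ of norm one on this space, and weights $c_s\ge0$ with $\sum_s c_s\le m$, such that the squared norm is at most $\sum_sc_s\phi_s^2$.

Regard $\phi_s$ as a functional on $\mathcal L_0$ and extend it to $\mathcal M_n$ with norm one. It is then a convex combination of functionals $X\mapsto u^TXv$ with $|u|=|v|=1$. Thus (4) gives $\mathbb E\rho^2\le m\eta_0^2$.

If $\rho\le1$, let $U$ be a nearest point of $\mathcal L$ to $W$, say the one of least Frobenius norm. Otherwise let $U=0$. In both cases $\|U\|\le t+3$ and $\|W-U\|\le(t+2)\rho$. Therefore

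$$\|G-U\|_{rc}\le\eta_0\big(1+(t+2)\sqrt m\big)\le2(t+3)^2\omega\sqrt{\Delta m}.\qquad■$$

**Theorem 6** *Let $F$ be $\Delta$-sparse, let $0<\epsilon\le1$, and put*

$$\kappa:=\Big(\sqrt{2\ln(\Delta m/\epsilon^2)}+10\Big)^2 .$$

*For every $n$ and every objective $q$, there is a random feasible point $\hat X$ of TRF such that*

$$\mu^D\le\kappa\,\mathbb Eq(\hat X)+\epsilon(\mu^*-\mu_*)\le\kappa\mu^*+\epsilon(\mu^*-\mu_*).$$

**Proof.** First let $C=0$. Let $s_+$ and $s_-$ be the dual values for $Q$ and $-Q$, and put $s=s_++s_-$. By Lemma 2, every random $Z\in\mathcal L$ satisfies

$$-s_-\|Z\|_{rc}^2\le\mathbb EQ(Z)\le s_+\|Z\|_{rc}^2.$$

Polarization then gives, for the associated symmetric bilinear form,

$$\mathbb EQ(Z,Z')\le s\|Z\|_{rc}\|Z'\|_{rc}. \tag{5}$$

Let $G$ be a Gaussian matrix attaining $s_+$. Put $u=\sqrt{2\ln(\Delta m/\epsilon^2)}$ and apply Lemma 5 with $t=u+7$, so that $(t+3)^2=\kappa$. We get

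$$\eta:=\|G-U\|_{rc}\le2\kappa\epsilon\, e^{-7u/2-49/4}\le\frac{\epsilon}{6\kappa}.$$

The last step is the inequality $12(u+10)^4\le e^{7u/2+49/4}$. It holds at $u=0$, and the right side has the larger logarithmic derivative.

The matrix $\hat X=U/\sqrt\kappa$ is feasible. Since $Q(G)-Q(U)=Q(G-U,G+U)$, (5) yields

$$\kappa\,\mathbb EQ(\hat X)\ge s_+-s\eta(2+\eta)\ge s_+-\frac{\epsilon s}{2\kappa}. \tag{6}$$

Add (6) to the same inequality for $-Q$. This gives $\kappa(\mu^*-\mu_*)\ge s(1-\epsilon/\kappa)\ge s/2$. Substituting this bound for $s$ in (6) proves the theorem when $C=0$.

For general $C$, border $X$ with one row and one column, free of linear constraints, and call the new diagonal entry $x_0$. Consider the quadratic form $Q(X)+x_0\langle C,X\rangle$. At a feasible point its value lies between $q(X)$ and $q(-X)$, and at $\operatorname{Diag}(1,X)$ it equals $q(X)$. So its maximum and minimum are $\mu^*$ and $\mu_*$.

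Its dual value is at least $\mu^D$, as we see by using $\operatorname{Diag}(1,Z)$ in Lemma 2. Apply the homogeneous case, remove the border, and keep the better of the two signs. ■

**Corollary 7** *If $F$ is $\Delta$-sparse and $Q$ is positive semidefinite, then for every $n$ and $C$,*

$$\mu^*\le\mu^D\le\Big[\big(\sqrt{2\ln(\Delta m)}+10\big)^2+2\Big]\mu^* .$$

*With no further equations, the factor is $(2+o(1))\ln\Delta$.*

**Proof.** Since $q(X)+q(-X)\ge0$, we have $-\mu_*\le\mu^*$. Take $\epsilon=1$ in Theorem 6. ■

### 3.1 Few Admissible Assignments

At the other extreme, each plant may have only a short list of admissible sites.

**Proposition 8** *Suppose each row has at most $d$ positions outside $F$, and there are no further equations. If $q$ is a positive semidefinite quadratic form, then $\mu^D\le(d+1)\mu^*$.*

**Proof.** Write an optimal Gaussian matrix as $G_{ij}=\langle v_{ij},g\rangle$. Let $\Pi_i$ be the orthogonal projection onto the span of the vectors $v_{ij}$ in row $i$, and let $r_i\le d$ be its rank. Leave zero rows unchanged, and in the other rows put

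$$U_{ij}:=c_i\Big\langle v_{ij},\frac{\Pi_ig}{|\Pi_ig|}\Big\rangle,\qquad c_i:=\frac{r_i}{\mathbb E|\Pi_ig|}\le\sqrt{r_i+1}.$$

Then $U\in\mathcal L$ and $(U\xi)_i^2\le(d+1)\,\mathbb E(G\xi)_i^2$, so $\|U\|^2\le d+1$.

By rotational invariance, $\mathbb E[U_{ij}g]=v_{ij}$. Thus $U-G$ is uncorrelated with $G$, and

$$\mathbb Eq(U)=\mathbb Eq(G)+\mathbb Eq(U-G)\ge\mu^D.\qquad■$$

## 4 Sharpness for the Assignment Objective

From now on there are no further equations.

### 4.1 Translation Invariant Patterns

Let $\Lambda=\{\lambda_1,\dots,\lambda_d\}$ consist of distinct elements of $\mathbb Z_2^k$. The **$\Lambda$-pattern** has rows and columns indexed by $\mathbb Z_2^k$, and admits the position $(u,u')$ exactly when $u+u'\in\Lambda$.

Let $P_j$ be the permutation matrix of $u\mapsto u+\lambda_j$, and put $P(x)=\sum_jx_jP_j$. The symmetric matrices $P(x)$ have a common eigenbasis, with eigenvalues $\langle x,z_\theta\rangle$, where

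$$z_\theta:=\big((-1)^{\theta\cdot\lambda_j}\big)_{j=1}^d,\qquad\theta\in\mathbb Z_2^k.$$

Define

$$K:=\{x:\|P(x)\|\le1\},\qquad h(y):=\max_{x\in K}\langle x,y\rangle,\qquad \tau(\Lambda):=\frac{\mathbb Eh(g)}{\sqrt d}.$$

The set $K$ contains each $\pm e_j$ and lies in the Euclidean unit ball. Hence

$$\|y\|_\infty\le h(y)\le|y|,\qquad h(z_\theta)\le1. \tag{7}$$

For $X$ with the $\Lambda$-pattern, put $x(X)_j:=2^{-k}\langle P_j,X\rangle$. The matrix $P(x(X))$ is the average of $X$ over simultaneous translations of rows and columns. Therefore

$$\{x(X):X\text{ has the }\Lambda\text{-pattern},\ \|X\|\le1\}=K. \tag{8}$$

We need a set $\Lambda$ with $\tau(\Lambda)$ small. The proof adapts the soft covering argument of information theory [21].

**Lemma 9** *For large $k$ there is a set $\Lambda\subset\mathbb Z_2^k$ with $d=k^4$ elements such that $\tau(\Lambda)^{-2}\ge(2-o(1))\ln2^k$.*

**Proof.** Choose the $\lambda_j$ independently and uniformly. The event $\mathcal D$ that they are distinct has probability $1-o(1)$. The vectors $z_\theta$, $\theta\ne0$, are uniform on $\{\pm1\}^d$ and pairwise independent.

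Put $\ell=\ln2^k$ and $\delta=k^{-1/3}$. Fix $y$ with

$$|y|^2\le2(1-3\delta)\ell,\qquad\sum_jy_j^4\le1. \tag{9}$$

Let $L(z)=\prod_j(1+y_jz_j)\ge0$. For a uniform sign vector $z$ we have $\mathbb EL(z)=1$ and $\mathbb E[L(z)z]=y$.

The even binomial coefficients of the exponent $1+\delta$ are nonnegative and have sum $2^\delta\le2$. So, for $|s|\le1$,

$$\tfrac12\big[(1+s)^{1+\delta}+(1-s)^{1+\delta}\big]\le1+\tfrac12\delta(1+\delta)s^2+s^4 .$$

It follows that $\mathbb EL^{1+\delta}\le\exp\big(1+\delta(1+\delta)(1-3\delta)\ell\big)$. Let $L'$ equal $L$ where $L\le e^{(1-\delta)\ell}$, and zero elsewhere. Then

$$\mathbb E(L-L')\le e^{-\delta(1-\delta)\ell}\,\mathbb EL^{1+\delta}\le e^{1-\delta^2\ell}.$$

Set $\hat y=(2^k-1)^{-1}\sum_{\theta\ne0}L'(z_\theta)z_\theta$. We bound its bias by the last display and its variance by pairwise independence:

$$\mathbb E|\hat y-y|\le\sqrt d\,e^{1-\delta^2\ell}+\sqrt{2d}\,e^{-\delta\ell/2}=o(1).$$

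By (7), $\mathbb E[1_{\mathcal D}h(\hat y)]\le1$. Hence $\mathbb E[1_{\mathcal D}h(y)]\le1+o(1)$, uniformly over (9).

Now take $y=\alpha g$, where $\alpha^2=2(1-3\delta)\ell/((1+\delta)d)$. By the Chebyshev and Markov inequalities, (9) fails with probability at most $2/(\delta^2d)+3\alpha^4d=O(k^{-2})$. On $\mathcal D$ we have $h(g)\le|g|$, so this failure contributes $O(\sqrt d/k)=o(1/\alpha)$ to the mean of $h(g)$.

Thus some $\Lambda$ in $\mathcal D$ satisfies $\mathbb Eh(g)\le(1+o(1))/\alpha$, which is the claim. ■

### 4.2 Simulation by One Kronecker Product

Once zeros may be prescribed, the QAP objective can imitate any convex quadratic form.

**Lemma 10** *Let $\mathcal L\subset\mathcal M_n$ be given by a zero pattern, and let*

$$Q(X)=\sum_{a=1}^r\big(n^{-1}\langle C_a,X\rangle\big)^2.$$

*Suppose all the matrices $C_a^TX$, $X\in\mathcal L$, are supported on a symmetric set $\mathcal Z$ that contains the diagonal and has at most $D$ positions per row. Let $p\ge1$ be an integer, and put $\beta^2=2Dp^{-1}\sum_a\|C_a\|^2$.*

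*Then there are $w\le4(pD)^2$ and $A,B\succeq0$ of order $wn$ with the following property. Replace $Q$ by $\operatorname{tr}AXBX^T$, and replace $\mathcal L$ by the space of all $X=\operatorname{Diag}(X_1,\dots,X_w)$ with $X_s\in\mathcal L$. Then $\sqrt{\mu^*}$ changes by at most $\beta$, and $\sqrt{\mu^D}$ decreases by at most $\beta$.*

**Proof.** Greedily choose colors $c(i)\in\{1,\dots,D\}$ so that $c(i)\ne c(j)$ whenever $(i,j)\in\mathcal Z$ and $i\ne j$.

We need $pD$ sign functions $\sigma_{b,c}$ on $\{1,\dots,w\}$ whose products over distinct two-element sets are orthonormal for the uniform average. Assign to the pairs $(b,c)$ distinct elements $x$ of a binary field of size less than $2pD$. Take the characters, of the additive group of pairs of field elements, indexed by $(x,x^3)$. For $x\ne x'$, the sums $x+x'$ and $x^3+x'^3$ determine $\{x,x'\}$, so these characters have the required property.

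Let $J_s$ be the $p\times n$ matrix with entries $\sigma_{b,c(i)}(s)$. Put

$$J=(J_1,\dots,J_w),\qquad L_a=\frac1{wn}(J_1C_a^T,\dots,J_wC_a^T),$$

$$A=\frac1p\sum_aL_a^TL_a,\qquad B=J^TJ.$$

Then $\operatorname{tr}AXBX^T=p^{-1}\sum_a\|L_aXJ^T\|_F^2$, and

$$(L_aXJ^T)_{bb'}=\frac1n\sum_{(i,j)\in\mathcal Z}\frac1w\sum_s\sigma_{b,c(i)}(s)\,\sigma_{b',c(j)}(s)\,(C_a^TX_s)_{ij}.$$

Let $\bar X$ be the average of the blocks. The terms with $b=b'$ and $i=j$ add up to the matrix $n^{-1}\langle C_a,\bar X\rangle I_p$.

Every other term contains a product of two different sign functions. For fixed $(i,j)$, each such product occurs at most twice as $(b,b')$ varies. The Cauchy–Schwarz inequality over $\mathcal Z$, followed by Bessel's inequality, gives

$$\big\|L_aXJ^T-n^{-1}\langle C_a,\bar X\rangle I_p\big\|_F^2\le\frac{nD}{n^2}\cdot\frac2w\sum_s\|C_a^TX_s\|_F^2 .$$

Summing over $a$ and using the triangle inequality, we get

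$$\Big|\sqrt{\operatorname{tr}AXBX^T}-\sqrt{Q(\bar X)}\Big|\le\beta\,\frac{\|X\|_F}{\sqrt{wn}}. \tag{10}$$

If $X$ is feasible, then so is $\bar X$, and the right side of (10) is at most $\beta$. Every feasible $\bar X$ arises from equal blocks. This proves the statement about $\mu^*$.

For $\mu^D$, take all blocks equal to an optimal $Z$ from Lemma 2. Then take $L^2$ norms in (10), using $\mathbb E\|Z\|_F^2\le n$. ■

### 4.3 The Worst Duality Ratio

**Theorem 11** *As $\Delta\to\infty$, the supremum of $\mu^D/\mu^*$ over all $n$, all $\Delta$-sparse $F$, and all objectives $\operatorname{tr}AXBX^T$ with $A,B\succeq0$ and $\mu^*>0$ is*

$$(2+o(1))\ln\Delta .$$

*The lower bound holds already for matrices of order at most $\Delta$.*

**Proof.** The upper bound is Corollary 7. For the lower bound, take $\Lambda$ from Lemma 9 and write $\tau=\tau(\Lambda)$. Put $r=d^2$ and $v=d^3$, and let $\Xi_1,\dots,\Xi_v$ be independent $d\times r$ standard Gaussian matrices.

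Admit the matrices $X=\operatorname{Diag}(X_1,\dots,X_v)$ whose blocks have the $\Lambda$-pattern, and let

$$Q(X):=\Big|\frac1v\sum_s\Xi_s^Tx(X_s)\Big|^2 .$$

*The primal value.* By (8),

$$\sqrt{\mu^*}=\max_{|c|=1}\ \max_{x_s\in K}\ \frac1v\sum_s\langle\Xi_sc,x_s\rangle .$$

We use the Chevet–Gordon inequality [11]. For a standard Gaussian matrix $\Xi$ with $r$ columns and a compact set $\mathcal T$, it states that

$$\mathbb E\max_{|c|=1,\,y\in\mathcal T}\langle\Xi c,y\rangle\le\mathbb E\max_{y\in\mathcal T}\langle g,y\rangle+\sqrt r\,\max_{y\in\mathcal T}|y| .$$

With $\mathcal T=v^{-1}K^v$ it gives $\mathbb E\sqrt{\mu^*}\le\tau\sqrt d+d^{-1/2}$. Note that $\tau\sqrt d\ge\mathbb E\|g\|_\infty\to\infty$, by (7).

With probability at least $1-2ve^{-2d}$, all $d$ singular values of every $\Xi_s$ lie between $d-3\sqrt d$ and $d+3\sqrt d$ [9, Theorem II.13]. We may therefore fix matrices $\Xi_s$ with this property and with

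$$\sqrt{\mu^*}\le(1+o(1))\,\tau\sqrt d . \tag{11}$$

*The dual value.* For $g\in\mathbb R^r$, let $Z$ have the diagonal blocks

$$Z_s:=\frac{P(\Xi_sg)}{\sqrt d\,(d+3\sqrt d)} .$$

The eigenvalues of $\mathbb EZ_s^2$ are $|\Xi_s^Tz_\theta|^2/(d(d+3\sqrt d)^2)\le1$. Hence $\|Z\|_{rc}\le1$.

Let $H=v^{-1}\sum_s\Xi_s^T\Xi_s$. Then $\|H\|_F^2\ge(\operatorname{tr}H)^2/r\ge(d-3\sqrt d)^4$, and so

$$\mu^D\ge\mathbb EQ(Z)=\frac{\|H\|_F^2}{d(d+3\sqrt d)^2}\ge(1-o(1))\,d . \tag{12}$$

*Passing to the QAP objective.* The form $Q$ is as in Lemma 10, with

$$C_a=\operatorname{Diag}\big(P(\Xi_1e_a),\dots,P(\Xi_ve_a)\big),\qquad\|C_a\|^2\le4d^3.$$

Let $\mathcal Z$ consist of the positions $(u,u')$ in the diagonal blocks with $u+u'\in\Lambda+\Lambda$. We can take $D=d^2$, and then $p=8d^7$ gives $\beta\le1$.

Since $\tau\sqrt d\to\infty$, both (11) and (12) remain true for the resulting objective $\operatorname{tr}AXBX^T$. Its duality ratio is at least

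$$(1-o(1))\tau^{-2}\ge(2-o(1))\ln2^k.$$

Its order is at most $256\,d^{21}2^k$, where $d=k^4$. Given $\Delta$, take the largest $k$ for which this number is at most $\Delta$. Then $F$ is $\Delta$-sparse and $\ln2^k=(1-o(1))\ln\Delta$. ■

Thus the objective that has no gap at all in Theorem 1 becomes, to leading order, as bad as any convex quadratic.

## 5 Limits of Redundant Constraints

To *approximate $\mu^*$ within a factor $\gamma$* means to compute a number between $\mu^*$ and $\gamma\mu^*$. We use the real case of the following result.

**Theorem 12 [4, Theorem 3.1]** *Let $0<\tau<1$. Suppose that for every $p$ there is a linear map $f$ from $\mathbb R^p$ to a finite-dimensional normed space $\mathcal X_p$ such that:*

1. *$\|f(a)\|\le|a|$ for all $a$, and $\|f(e_i)\|=1$ for all $i$;*
2. *for every $\epsilon>0$ there is $\delta>0$, independent of $p$, such that $\|f(a)\|>(\tau+\epsilon)|a|$ implies $\|a\|_4>\delta|a|$.*

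*Then, for every factor smaller than $1/\tau$, there is a $p$ such that it is NP-hard to approximate within that factor the norm of an explicitly given operator $\mathcal F:L_2\to L_1(\mathcal X_p)$.* ■

The spaces $L_2$ and $L_1$ here are finite-dimensional. The operator constructed in [4] applies $f$ to each block of a vector lying in a subspace given by integer equations.

**Lemma 13** *Fix $\Lambda$ and $1\le\gamma<\tau(\Lambda)^{-2}$. It is NP-hard to approximate $\mu^*$ within $\gamma$ for positive semidefinite quadratic forms on block matrices whose diagonal blocks have the $\Lambda$-pattern. This holds both when the off-diagonal blocks are all admitted and when they are all forbidden.*

**Proof.** Let $\zeta_1,\dots,\zeta_p$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Let $\mathcal X_p$ be the space of $\mathbb R^d$-valued functions $y$ of these variables, with norm $\mathbb Eh(y)$. Put $f(a)=\sum_ia_i\zeta_i$.

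Condition 1 follows from (7). For condition 2, take any sequence of unit vectors $a$, of any lengths, with $\|a\|_4\to0$. By Lyapunov's central limit theorem, $f(a)$ converges in distribution to $g/\sqrt d$. Since $\mathbb E|f(a)|^2=1$, it follows that $\mathbb Eh(f(a))\to\tau(\Lambda)$. Thus Theorem 12 applies with $\tau=\tau(\Lambda)$.

The range space of $\mathcal F$ is a weighted $\ell_1$ sum of polynomially many copies of $(\mathbb R^d,h)$, say $v$ of them. With the correspondingly weighted pairing, its dual unit ball is $K^v$. Hence

$$\|\mathcal F\|^2=\max\{|\mathcal F^*(x_1,\dots,x_v)|^2:\ x_s\in K\}.$$

For a matrix $X$ with diagonal blocks $X_1,\dots,X_v$, define

$$Q(X):=|\mathcal F^*(x(X_1),\dots,x(X_v))|^2.$$

This form has rational coefficients, computable in polynomial time. Diagonal blocks of a contraction are contractions, and a block diagonal matrix of contractions is a contraction. So (8) gives $\mu^*=\|\mathcal F\|^2$ under either convention for the off-diagonal blocks. ■

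**Theorem 14**

*(a) For every $0<\delta<1$ and every sufficiently large fixed $\Delta$, it is NP-hard to approximate $\mu^*$ within $(2-\delta)\ln\Delta$ for positive semidefinite quadratic forms with at most $\Delta$ forbidden positions in each row and column.*

*(b) For every fixed $d$ and $1\le\gamma<d/(2\ln 2d)$, it is NP-hard to approximate $\mu^*$ within $\gamma$ for the objective $\operatorname{tr}AXBX^T$ with $A,B\succeq0$ and with $d$ admissible positions in each row and column. In particular, for this objective and unrestricted $F$, approximation within any constant factor is NP-hard.*

**Proof.** (a) Take $k=\lfloor\log_2\Delta\rfloor$ and $\Lambda$ from Lemma 9. Apply Lemma 13 with the off-diagonal blocks admitted. Each row and column then has at most $2^k\le\Delta$ forbidden positions.

(b) Let $\Lambda$ be the standard basis of $\mathbb Z_2^d$. The $z_\theta$ are then all the sign vectors, $K$ is the $\ell_1$ ball, and $h=\|\cdot\|_\infty$. Hence $\tau(\Lambda)^{-2}\ge d/(2\ln2d)$. Apply Lemma 13 with the off-diagonal blocks forbidden.

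Let $n$ be the order of the resulting instance. Write its objective as in Lemma 10, with each $C_a$ vanishing on $F$. Every admissible $e_ie_j^T$ is feasible, so

$$\sum_a\|C_a\|^2\le\sum_a\|C_a\|_F^2=n^2\sum_{(i,j)\notin F}Q(e_ie_j^T)\le n^4\mu^* .$$

Apply Lemma 10 with $D=n$ and $p=\lceil2n^5/\epsilon^2\rceil$. This changes $\sqrt{\mu^*}$ by a factor between $1-\epsilon$ and $1+\epsilon$. It preserves the number of admissible positions in each row and column.

The entries of $A$ are rational linear combinations of the coefficients of $Q$, and $B$ is integral. Thus the $C_a$ need not be computed, and the reduction takes polynomial time. A sufficiently small fixed $\epsilon$ gives the result. ■

We can now answer the question of [1] for this class of problems.

**Corollary 15** *Assume P ≠ NP. For positive semidefinite quadratic forms and fixed $\Delta$, the infimum of the factors within which $\mu^*$ can be approximated in polynomial time, for all $\Delta$-sparse $F$, is $(2+o(1))\ln\Delta$ as $\Delta\to\infty$. The dual DTRF attains this asymptotic value.*

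**Proof.** Combine Corollary 7 with Theorem 14(a). ■

In particular, no polynomial-time procedure that generates redundant constraints and solves the resulting dual can lower the constant $2$. This is so even if the constraints depend on the objective.

Two questions remain open for the QAP objective with $A,B\succeq0$. With $d$ admissible sites per plant, Proposition 8 and Theorem 14(b) determine the best tractable factor only up to $O(\ln d)$. With $\Delta$ fixed, Theorem 11 determines the duality ratio to leading order, but Theorem 14(a) uses general convex forms. A better bound that exploits the Kronecker structure is therefore not excluded in that case.
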